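# Clarke tangent cones to calm manifolds and to maximal monotone relations in Banach spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Rockafellar proved that the Clarke tangent cones to a Lipschitzian graph in $R^N$, and hence to a maximal monotone graph over $R^n$, are linear subspaces. The same is shown here for every topological submanifold of $R^N$ having local retractions that move each point by at most a constant times its distance from the manifold. The subspace has the dimension of the manifold exactly at the points of strict smoothness. If the density ratios are bounded, as they are for bi-Lipschitz manifolds, it is the lower limit of the nearby tangent spaces. In a Banach space, the subspace property holds for all quasidense maximal monotone relations, including subdifferentials of closed proper convex functions. It holds for all maximal monotone relations if and only if the space is reflexive.

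*Key Words:* Clarke tangent cone, strict smoothness, Lipschitz manifolds, maximal monotone relations, reflexivity, generalized second derivatives.

## 1. INTRODUCTION

One way to differentiate a multifunction is to take the Clarke tangent cone to its graph. The scope of this method was determined by Rockafellar [22, Theorem 3.5] for *Lipschitzian manifolds*, the subsets of $R^N$ that become graphs of Lipschitzian mappings after a local $C^1$ change of coordinates. His theorem makes three assertions about such a manifold $M$ of dimension $n$.

a) $M$ has a tangent space almost everywhere, and all its tangent spaces have dimension $n$.

b) Each Clarke tangent cone is a subspace of dimension at most $n$, equal to the lower limit of the nearby tangent spaces.

c) This dimension is $n$ exactly where $M$ is strictly smooth, or equivalently, where the tangent space exists and varies continuously.

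Through Minty's coordinates the theorem applies to maximal monotone relations in $R^n$, and so to second derivatives of convex functions.

The extensions known to us also rest on Lipschitzian graphs. Poliquin and Rockafellar [20] found this structure in localized subdifferentials of prox-regular functions. Mordukhovich and Wang [16], [15, § 3.2.4] treated sets reducible to graphs of Lipschitzian mappings between Banach spaces, which covers maximal monotone relations in Hilbert space; see also Jourani and Sène [11]. Gfrerer [8] proved that a locally closed subset of $R^N$ is a Lipschitzian manifold near any point of strict smoothness. Tangent cones to topological manifolds have been studied under conditions that force $C^1$ regularity, such as positive reach; see [4], [9], [12].

We show that a representation as a graph is not needed. It is enough that $M$ be a topological manifold with local retractions $\rho$ satisfying $|\rho(y)-y|\le\kappa\,\mathrm{dist}(y,M)$. We call such manifolds *calm*. They include all bi-Lipschitz and quasisymmetric submanifolds, and they need not be rectifiable. For every calm manifold we obtain the subspace property and the dimension criterion for strict smoothness. If the $n$-dimensional measure of small balls of radius $r$ is locally at most a constant times $r^n$, we obtain all of a), b) and c), and the formula in b) becomes a two-sided estimate in which any null set can be ignored. The linear bound on $\rho$ cannot be relaxed to a larger order of magnitude. Whether the bound on the measure can be relaxed is not settled here.

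Retractions of this kind are a familiar tool for linearly locally contractible spaces; see Semmes [23] and Basso, Marti and Wenger [2, Proposition 7.1]. For compact orientable smoothable manifolds, the rectifiability and lower volume bound behind a) are contained in [2, Corollary 1.2]. We give a short local proof of them, but our contribution concerns b) and c).

We also determine the Banach spaces in which the subspace property holds for every maximal monotone relation. They are exactly the reflexive ones. The positive half uses an estimate of the type found in Simons and Zălinescu [27] and Penot and Zălinescu [18], and it applies to quasidense maximal monotone relations in any Banach space. For the negative half we construct, in each nonreflexive space, an everywhere defined maximal monotone relation with bounded range whose graph is locally half of a subspace. Triangular arrays, on which the construction depends, have served before to produce pathological monotone relations in classes of spaces related to $c_0$ and $\ell^1$; see [3], [30]. No analogue of a) is claimed in infinite dimensions.

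Calm manifolds are introduced in § 2, and their tangent cones are studied in § 3. Monotone relations occupy § 4, and § 5 gives an application to second derivatives.

## 2. CALM MANIFOLDS

We write $B(x,r)$ for a closed ball, $d_M$ for the distance to $M$, and $\mathcal H^m$ for Hausdorff measure, normalized to agree with Lebesgue measure on $R^m$.

A set $M\subset R^N$ is a *calm retract at* $\bar x\in M$, *with modulus* $\kappa\ge1$, if there are an open neighborhood $U$ of $\bar x$ in $R^N$ and a continuous mapping $\rho:U\to M$ such that

$$|\rho(y)-y|\le\kappa\,d_M(y)\quad\text{for all } y\in U. \tag{2.1}$$

Then $\rho$ fixes $M\cap U$, and $M\cap U$ is closed in $U$. A *calm manifold of dimension $n$*, where $1\le n<N$, is a set that is a calm retract at each of its points and, in its relative topology, a topological $n$-manifold without boundary. It has *bounded density ratios at* $\bar x$ if, for some $\Lambda>0$ and $r_0>0$,

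$$\mathcal H^n(M\cap B(x,r))\le\Lambda r^n\quad\text{for all } x\in M\cap B(\bar x,r_0),\ 0<r\le r_0. \tag{2.2}$$

Many examples come from charts that are weakly quasisymmetric in the sense of [28].

PROPOSITION 2.1. — *Suppose each point of $M\subset R^N$ has a relatively open neighborhood that is the image of an open ball in $R^n$ under a homeomorphism $\varphi$ satisfying, for some constant $H$,*

$$|a-c|\le|b-c|\ \Longrightarrow\ |\varphi(a)-\varphi(c)|\le H|\varphi(b)-\varphi(c)|. \tag{2.3}$$

*Then $M$ is a calm manifold of dimension $n$.*

*Proof.* — We use the Whitney–Dugundji extension formula. Let $A$ be the image of a small closed ball around $\varphi^{-1}(\bar x)$, so that $d_A=d_M$ near $\bar x$. Take a locally finite continuous partition of unity $(\lambda_j)$ on $R^N\setminus A$, with $\lambda_j$ supported in a ball $B(y_j,d_A(y_j)/2)$. Let $a_j\in A$ be nearest to $y_j$. If $\lambda_j(y)>0$, then $|y-a_j|\le3d_A(y)$. Put $\rho(y)=y$ on $A$, and

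$$\rho(y)=\varphi\Big(\sum_j\lambda_j(y)\varphi^{-1}(a_j)\Big)\quad\text{for } y\notin A.$$

Given $y\notin A$, fix $i$ with $\lambda_i(y)>0$. Among the indices $j$ with $\lambda_j(y)>0$, choose one maximizing $|\varphi^{-1}(a_j)-\varphi^{-1}(a_i)|$. By (2.3),

$$|\rho(y)-a_i|\le H|a_j-a_i|\le6Hd_A(y).$$

Hence $|\rho(y)-y|\le(3+6H)d_A(y)$. This also proves continuity at the points of $A$. □

COROLLARY 2.2. — *A subset of $R^N$ that is locally bi-Lipschitz homeomorphic to $R^n$ is a calm manifold with bounded density ratios at every point. In particular this is true of Lipschitzian manifolds.*

*Proof.* — An $L$-bi-Lipschitz chart satisfies (2.3) with $H=L^2$. It gives (2.2) with $\Lambda$ equal to $L^{2n}$ times the volume of the unit ball of $R^n$. □

Already this class is larger than that of [22]. The double spiral $\{se^{i\log|s|}\mid s\in R\setminus\{0\}\}\cup\{0\}$ is a bi-Lipschitz image of $R$. It is not a Lipschitzian manifold, since it has arbitrarily short chords from $0$ in every direction. Proposition 2.1 also covers unrectifiable sets such as the von Koch snowflake.

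We next prepare three lemmas. All degrees are Brouwer degrees at the value $0$.

LEMMA 2.3. — *Let $V$ be homeomorphic to $R^n$, and let $Q\subset R^{n+1}$ be compact and convex with nonempty interior. If $G:Q\to V$ and $L:V\to R^{n+1}$ are continuous and $L\circ G$ has no zero on the boundary of $Q$, then $L\circ G$ has degree $0$.*

*Proof.* — We may take $V=R^n$. Approximate $L$ uniformly on $G(Q)$ by a polynomial mapping. Its range is a null set, so after subtracting a small vector it omits $0$. A sufficiently close approximation does not change the degree. □

For the rest of this section, $M$ is a calm manifold of dimension $n$, and $\bar x,U,\rho,\kappa$ are as in (2.1). Let $\psi:V\to R^n$ be a homeomorphism from an open neighborhood $V$ of $\bar x$ in $M$ onto $R^n$. Fix $R_0>0$ and $\gamma$ with

$$B(\bar x,3R_0)\subset U,\qquad M\cap B(\bar x,3R_0)\subset V,\qquad \gamma=\frac1{4(\kappa+1)}\le\frac18. \tag{2.4}$$

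The second lemma says that a piece of $M$ cannot be moved out of a ball along finitely many $n$-planes while its edge stays outside the ball.

LEMMA 2.4. — *Let $x\in M\cap B(\bar x,R_0)$, $0<r\le R\le R_0$ and $K=M\cap B(x,R)$. Let $f:[0,1]\times K\to R^N$ be continuous, and suppose that*

(i) *$|f(0,y)-y|\le\gamma r$ for all $y\in K$;*

(ii) *$|f(s,y)-x|>r$ whenever $s=1$ or $|y-x|=R$.*

*Then $f([0,1]\times K)\cap B(x,r)$ is not contained in a finite union of $n$-dimensional affine subspaces.*

*Proof.* — Suppose it lies in such a union $\Pi$. Translate $\psi$ so that $\psi(x)=0$, and compute degrees in the coordinates $\psi$. The set $K$ is compact. Put

$$\Omega=\{y\in M\mid |y-x|<R\},\qquad K'=\{y\in K\mid |y-x|\ge r/2\}.$$

The boundary of $\Omega$ in $V$ lies in $K'$.

The homotopy $h(\tau,y)=\rho((1-\tau)y+\tau f(0,y))$ satisfies $|h(\tau,y)-y|\le(\kappa+1)\gamma r=r/4$. It therefore takes values in $V$, and it avoids $x$ when $y\in K'$. Since $h(0,y)=y$, the mapping $\psi\circ\rho\circ f(0,\cdot)$ has degree $1$ on $\Omega$ and no zero on $K'$.

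If $g:R^N\to R^n$ is a polynomial mapping close enough to $\psi\circ\rho$ on $f(0,K)$, then $g\circ f(0,\cdot)$ has these two properties too. By Sard's theorem we can subtract a small vector from $g$ so that $0$ is a regular value of its restriction to each of the subspaces making up $\Pi$. Then $g$ has finitely many zeros in $\Pi\cap B(x,r)$. Choose $r'\in(3r/4,r)$ such that none of them is at distance $r'$ from $x$, and set

$$O=\{(s,y)\in[0,1]\times\Omega\mid |f(s,y)-x|<r'\}.$$

This set is open and relatively compact in $[0,1]\times V$. By (ii) and the choice of $r'$, every zero of $g\circ f$ in its closure belongs to it. By the general homotopy invariance of the degree, the degree of $g\circ f(s,\cdot)$ on the section $O_s$ does not depend on $s$.

The section $O_1$ is empty by (ii), so this degree is $0$. On the other hand, each zero $y\in\Omega$ of $g\circ f(0,\cdot)$ has $|y-x|<r/2$, hence lies in $O_0$ by (i). By excision the degree on $O_0$ is $1$, a contradiction. □

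The third lemma is an elementary form of the Federer–Fleming deformation, with an average over translates of the grid as in White [29]. Given an orthonormal basis of $R^N$ and $1\le m\le N$, let $\pi_I$ range over the orthogonal projections on the $m$-dimensional coordinate subspaces, and put

$$p_m(K)=\sum_I\mathcal H^m(\pi_IK).$$

Clearly $p_m(K)\le2^N\mathcal H^m(K)$.

LEMMA 2.5. — *Let $K\subset R^N$ be compact, with $p_m(K)<\eta^m$ for some $\eta>0$. There is a continuous $\Phi:R^N\to R^N$ such that $|\Phi(y)-y|\le\sqrt N\eta$ for all $y$, and $\Phi(K)$ lies in finitely many affine subspaces of dimension $m-1$.*

*Proof.* — For $a$ uniformly distributed in $[0,\eta)^N$, the probability that $\pi_I(a+\eta\mathbb Z^N)$ meets $\pi_IK$ is at most $\eta^{-m}\mathcal H^m(\pi_IK)$. Hence for some $a$, no $y\in K$ has $y_i-a_i\in\eta\mathbb Z$ for $m$ indices $i$. By compactness there is $\theta\in(0,\eta/2)$ such that each $y\in K$ has $\mathrm{dist}(y_i-a_i,\eta\mathbb Z)\ge\theta$ for at least $N-m+1$ indices.

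Let $\chi:R\to R$ be continuous, equal to $(j+\frac12)\eta$ on $[j\eta+\theta,(j+1)\eta-\theta]$ for each integer $j$, and affine on the remaining intervals. Set $\Phi(y)_i=a_i+\chi(y_i-a_i)$. No coordinate moves by more than $\eta$. For $y\in K$, at least $N-m+1$ coordinates of $\Phi(y)$ belong to a fixed finite set. □

COROLLARY 2.6. — *With $c=(\gamma/(2\sqrt N))^n$, one has for every orthonormal basis*

$$p_n(M\cap B(x,R))\ge cR^n\quad\text{for all } x\in M\cap B(\bar x,R_0),\ 0<R\le R_0. \tag{2.5}$$

*Proof.* — Suppose not, and put $K=M\cap B(x,R)$ and $r=R/2$. Lemma 2.5 gives a mapping $\Phi$ that moves points by at most $\gamma r$ and sends $K$ into finitely many affine subspaces of dimension $n-1$. Choose $x'\in B(x,\gamma r)\setminus\Phi(K)$, and for $\lambda>0$ set

$$f(s,y)=x'+(1+\lambda s)(\Phi(y)-x').$$

Then $f(0,\cdot)=\Phi$ on $K$. If $|y-x|=R$, then $|f(s,y)-x|\ge2r-3\gamma r>r$. For large $\lambda$ we also have $|f(1,y)-x|>r$ on $K$. The image of $f$ lies in finitely many affine subspaces of dimension $n$, contrary to Lemma 2.4. □

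## 3. TANGENT SPACES

Let $M$ be a subset of a normed space, and let $\bar x\in M$. The *Clarke tangent cone* and the *paratingent cone* are the set limits

$$T_M(\bar x)=\liminf_{\substack{t\downarrow0\\ x(\in M)\to\bar x}}t^{-1}[M-x],\qquad P_M(\bar x)=\limsup_{\substack{t\downarrow0\\ x(\in M)\to\bar x}}t^{-1}[M-x].$$

Here and below, $x=\bar x$ is allowed. The first is a closed convex cone [6, § 2.4]. It is the set of zeros of

$$\delta_M(\bar x;v)=\limsup_{\substack{t\downarrow0\\ x(\in M)\to\bar x}}t^{-1}d_M(x+tv).$$

As in [22], $M$ is *smooth* at $x$ if $t^{-1}[M-x]$ converges, as $t\downarrow0$, to a subspace $S_M(x)$, the *tangent space*. The set of smooth points is denoted by $M'$. The set $M$ is *strictly smooth* at $\bar x$ if $T_M(\bar x)=P_M(\bar x)$. The common value is then a subspace, because $P_M(\bar x)=-P_M(\bar x)$.

For the subspace property, $M$ need not be a manifold. It only has to be without boundary in a homological sense.

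THEOREM 3.1. — *Let $M\subset R^N$ be a calm retract at $\bar x$ with modulus $\kappa$. Suppose that for each $x\in M$ near $\bar x$, some singular homology group $H_k(M,M\setminus\{x\})$ is nonzero. Then*

$$\delta_M(\bar x;-v)\le\kappa\,\delta_M(\bar x;v)\quad\text{for all } v\in R^N. \tag{3.1}$$

*In particular $T_M(\bar x)$ is a subspace.*

*Proof.* — Let $\varepsilon>\delta_M(\bar x;v)$. Choose $t_0>0$ and an open neighborhood $W$ of $\bar x$ in $M$ on which the homological hypothesis holds, such that $y+tv\in U$ and $d_M(y+tv)\le\varepsilon t$ for $y\in W$ and $0\le t\le t_0$. Put $f_t(y)=\rho(y+tv)$.

Fix $x\in W$. By excision, a nonzero class in $H_k(M,M\setminus\{x\})$ is represented by a chain $\zeta$ in $W$ whose boundary is carried by a compact set $A$ not containing $x$. For all sufficiently small $t$, the sets $f_s(A)$ with $0\le s\le t$ avoid $x$. The image of $\zeta$ under $f_t$ then represents the same nonzero class, so it cannot avoid $x$. Thus $x=\rho(y+tv)$ for some $y\in W$, and (2.1) gives

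$$d_M(x-tv)\le|x-tv-y|\le\kappa\varepsilon t. \tag{3.2}$$

So far the admissible range of $t$ depends on $x$. We remove this dependence by the usual argument linking contingent and Clarke tangents (cf. [17]). Let $\theta(s)=d_M(x-sv)$. For $x$ in a fixed neighborhood of $\bar x$ in $M$ and $s$ in a fixed interval $[0,t_1]$, the point $x-sv$ has a nearest point $x_s$ in $M$, and $x_s\in W$. Applying (3.2) at $x_s$, we get for small $\tau>0$

$$\theta(s+\tau)\le\theta(s)+d_M(x_s-\tau v)\le\theta(s)+\kappa\varepsilon\tau.$$

Since $\theta$ is Lipschitzian and $\theta(0)=0$, it follows that $\theta(t)\le\kappa\varepsilon t$ on $[0,t_1]$. This proves (3.1). The convex cone $T_M(\bar x)$ is therefore symmetric. □

THEOREM 3.2. — *Let $M$ be a calm manifold of dimension $n$, and let $\bar x\in M$. Then $T_M(\bar x)$ is a subspace of dimension at most $n$. Its dimension is $n$ if and only if $M$ is strictly smooth at $\bar x$.*

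*Proof.* — Write $T=T_M(\bar x)$ and $P=P_M(\bar x)$. Theorem 3.1 applies, since $H_n(M,M\setminus\{x\})\cong\mathbb Z$ for every $x\in M$. We claim that if $E\subset T$ is a subspace of dimension $n$, then $P\subset E$. As $T\subset P$, this will show that $\dim T\le n$, and that equality implies strict smoothness.

Suppose $w\in P\setminus E$. There are $x_\nu\to\bar x$ in $M$, $t_\nu\downarrow0$, and $w_\nu\in M_\nu:=t_\nu^{-1}[M-x_\nu]$ with $w_\nu\to w$. Set

$$\rho_\nu(y)=t_\nu^{-1}[\rho(x_\nu+t_\nu y)-x_\nu].$$

On any given bounded set, for large $\nu$, this mapping is defined, takes values in $V_\nu=t_\nu^{-1}[V-x_\nu]$, and satisfies $|\rho_\nu(y)-y|\le\kappa d_{M_\nu}(y)\le\kappa|y|$. The paths $\beta_\nu(s)=\rho_\nu(sw_\nu)$, $0\le s\le1$, join $0$ to $w_\nu$ in $M_\nu$ and stay in a fixed ball $B(0,b)$. Define

$$G_\nu(s,e)=\rho_\nu(\beta_\nu(s)+e)\quad\text{on}\quad Q=[0,1]\times(E\cap B(0,b+1)).$$

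The points $x_\nu+t_\nu\beta_\nu(s)$ lie in $M$ and tend to $\bar x$ uniformly in $s$. Since $E\subset T$ and $Q$ is compact, $d_{M_\nu}(\beta_\nu(s)+e)\to0$ uniformly on $Q$. Hence $G_\nu(s,e)-\beta_\nu(s)-e\to0$ uniformly on $Q$.

Let $\ell$ be a linear functional vanishing on $E$ with $\ell(w)=1$, let $\pi$ be the orthogonal projection on $E$, and put $L(y)=(\ell(y)-\frac12,\pi y)\in R\times E$. For large $\nu$, the first component of $L\circ G_\nu$ is negative when $s=0$ and positive when $s=1$. The second has positive inner product with $e$ when $|e|=b+1$. The linear homotopy from $L\circ G_\nu$ to $(s,e)\mapsto(s-\frac12,e)$ thus has no zero on the boundary of $Q$. So $L\circ G_\nu$ has degree $1$, which contradicts Lemma 2.3 for $V_\nu$. The claim is proved.

Conversely, suppose $P=T$. The orthogonal projection on $T$ is then injective on a neighborhood of $\bar x$ in $M$. Otherwise there would be chords of $M$ orthogonal to $T$ with both ends tending to $\bar x$, and their directions would cluster at a unit vector in $P\cap T^\perp$. Invariance of domain gives $n\le\dim T$. □

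PROPOSITION 3.3. — *Let $M$ be a calm manifold of dimension $n$. All its tangent spaces have dimension $n$. If $M_0$ is open in $M$ and $\mathcal H^n(M_0)<\infty$, then $M_0$ is $n$-rectifiable, and at $\mathcal H^n$-almost every $x\in M_0$ the tangent space exists and equals the approximate tangent space.*

*Proof.* — Let $S=S_M(\bar x)$ exist. The set $M\cap B(\bar x,R)$ lies within distance $o(R)$ of $\bar x+S$. If $\dim S<n$, then $p_n(M\cap B(\bar x,R))=o(R^n)$, contrary to (2.5). Suppose instead that $S$ contains a subspace $E$ of dimension $n+1$. The mappings $e\mapsto t^{-1}[\rho(\bar x+te)-\bar x]$ converge uniformly to the identity on the unit ball of $E$. Their projections on $E$ have degree $1$ for small $t$, contrary to Lemma 2.3.

The remaining assertions are local. Take $\bar x\in M_0$, and take $R_0$ in (2.4) so small that $A=M\cap B(\bar x,2R_0)\subset M_0$. Split $A$ into a rectifiable Borel set $A_1$ and a purely unrectifiable Borel set $A_2$. By the Besicovitch–Federer theorem [14, Theorem 18.1], the projection of $A_2$ on almost every $n$-dimensional subspace is null. Hence $p_n(A_2)=0$ for some orthonormal basis, and (2.5) yields

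$$\mathcal H^n(A_1\cap B(x,R))\ge2^{-N}cR^n\quad\text{for all } x\in M\cap B(\bar x,R_0),\ 0<R\le R_0. \tag{3.3}$$

But $A_1$ has density zero at $\mathcal H^n$-almost every point outside it [14, Theorem 6.2]. Thus $A_2\cap B(\bar x,R_0)$ is null, and $M$ is rectifiable near $\bar x$.

It follows that at almost every $x\in M$ near $\bar x$, the restrictions $\mu_t$ of $\mathcal H^n$ to $t^{-1}[M-x]$ converge, on continuous functions of compact support, to the restriction of $\mathcal H^n$ to an $n$-dimensional subspace $S$, the approximate tangent space [24, Theorem 11.6]. This gives $S\subset\liminf t^{-1}[M-x]$. If $w_\nu\in t_\nu^{-1}[M-x]$, with $t_\nu\downarrow0$ and $w_\nu\to w$, then (3.3) gives $\mu_{t_\nu}(B(w,2\varepsilon))\ge2^{-N}c\varepsilon^n$ for each $\varepsilon>0$ and all large $\nu$. Therefore $w\in S$, and $M$ is smooth at $x$. □

In [22], the Clarke cone is recovered from the tangent spaces by integrating along parallel lines in the domain of a graph. Here we estimate instead the volume swept out by translating $M$.

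THEOREM 3.4. — *Let $M$ be a calm manifold of dimension $n$ satisfying (2.1) and (2.2) at $\bar x$. Let $M''\subset M'$ contain $\mathcal H^n$-almost every point of $M$ near $\bar x$, and put*

$$\sigma(v)=\limsup_{x(\in M'')\to\bar x}\mathrm{dist}(v,S_M(x)).$$

*There is a constant $C$, depending only on $n,N,\kappa,\Lambda$, such that*

$$\sigma(v)\le\delta_M(\bar x;v)\le C\sigma(v)\quad\text{for all } v\in R^N. \tag{3.4}$$

*Proof.* — By (2.5), $M''$ meets every neighborhood of $\bar x$. The first inequality holds because $\mathrm{dist}(v,S_M(x))=\lim_{t\downarrow0}t^{-1}d_M(x+tv)$ for $x\in M'$.

For the second, fix $\varepsilon>\sigma(v)$. Given $x\in M$ and $t>0$, put

$$C_0=2^{N+1}4^n\Lambda(\sqrt N/\gamma)^{n+1},\qquad r=C_0\varepsilon t,\qquad R=t|v|+2r,\qquad K=M\cap B(x,R).$$

When $|x-\bar x|+t$ is small enough, the following hold: $x,r,R$ are admissible in Lemma 2.4; the set $K$ is rectifiable; (2.2) applies to balls of radius $4r$ centered in $K$; and $\mathrm{dist}(v,S_M(y))\le\varepsilon$ for almost every $y\in K$. We show that then

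$$d_M(x-tv)\le2r. \tag{3.5}$$

Consider the compact set $\Sigma=(K+[0,t]v)\cap B(x,2r)$. The product $K\times[0,t]$ is $(n+1)$-rectifiable, and $\mathcal H^{n+1}$ coincides on it with the product measure [7, 3.2.23]. By Proposition 3.3, the tangential Jacobian of $(y,s)\mapsto y+sv$ is $\mathrm{dist}(v,S_M(y))$ almost everywhere. The area formula gives

$$\mathcal H^{n+1}(\Sigma)\le\varepsilon\int_0^t\mathcal H^n(K\cap B(x-sv,2r))\,ds\le\varepsilon t\Lambda(4r)^n.$$

By the choice of $C_0$ we have $p_{n+1}(\Sigma)<(\gamma r/\sqrt N)^{n+1}$. Lemma 2.5 provides a continuous $\Phi:R^N\to R^N$ that moves points by at most $\gamma r$ and sends $\Sigma$ into finitely many affine subspaces of dimension $n$.

Suppose (3.5) fails, and put $f(s,y)=\Phi(y+stv)$ on $[0,1]\times K$. Condition (i) of Lemma 2.4 is satisfied. We have $|y+stv-x|\ge2r$ when $|y-x|=R$, by the definition of $R$, and also when $s=1$, by the failure of (3.5). So (ii) is satisfied. Finally, $f(s,y)\in B(x,r)$ implies $y+stv\in\Sigma$, and hence $f(s,y)\in\Phi(\Sigma)$. This contradicts Lemma 2.4.

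From (3.5) we get $\delta_M(\bar x;-v)\le2C_0\sigma(v)$. Since $\sigma(-v)=\sigma(v)$, (3.4) holds with $C=2C_0$. □

Together these results give every conclusion of [22, Theorem 3.5] for the larger class.

THEOREM 3.5. — *Let $M\subset R^N$ be a calm manifold of dimension $n$ with bounded density ratios at every point, for instance a set locally bi-Lipschitz homeomorphic to $R^n$. Then:*

a) *$\mathcal H^n(M\setminus M')=0$, and $\dim S_M(x)=n$ for all $x\in M'$.*

b) *For each $\bar x\in M$, the cone $T_M(\bar x)$ is a subspace of dimension at most $n$. For every $M''\subset M'$ with $\mathcal H^n(M\setminus M'')=0$,*

$$T_M(\bar x)=\liminf_{x(\in M'')\to\bar x}S_M(x).$$

c) *The following are equivalent: $M$ is strictly smooth at $\bar x$; $\dim T_M(\bar x)=n$; $\bar x\in M'$ and $S_M$ is continuous at $\bar x$ relative to $M'$.*

*Proof.* — Part a) follows from Proposition 3.3. Part b) and the first equivalence in c) follow from Theorems 3.2 and 3.4. If $M$ is strictly smooth at $\bar x$, then $S_M(\bar x)=T_M(\bar x)$ is the lower limit of the spaces $S_M(x)$. It is their limit, since all have the same dimension. Conversely, continuity and b) give $T_M(\bar x)=S_M(\bar x)$, which has dimension $n$. □

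Three planar examples show that Theorem 3.1 is sharp. Let $v=(0,1)$.

First, the half-line generated by $v$ is a calm retract and is its own Clarke cone at $0$. So the homological hypothesis cannot be omitted.

Second, for the graph of $u\mapsto L|u|$, $L>0$, vertical projection satisfies (2.1) with $\kappa=\sqrt{1+L^2}$. Here $\delta_M(0;v)=1/\kappa$ and $\delta_M(0;-v)=1$, so equality occurs in (3.1).

Third, let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(u)/u\to\infty$ as $u\downarrow0$, however slowly. For the graph $M$ of $u\mapsto\omega(|u|)$, vertical projection moves each $y$ by at most $d_M(y)+\omega(d_M(y))$. The slopes of $\omega$ tend to infinity at $0$, so $v\in T_M(0)$. But $d_M(-tv)=t$, so $-v\notin T_M(0)$. The linear bound in (2.1) therefore cannot be replaced by any such modulus.

## 4. MONOTONE RELATIONS IN BANACH SPACES

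Let $X$ be a real Banach space. For $z=(x,x^*)$ in $Z=X\times X^*$, put $|z|^2=|x|^2+|x^*|^2$ and $q(z)=\langle x,x^*\rangle$. Then

$$2q(u+e)\le2q(u)+2|u||e|+|e|^2. \tag{4.1}$$

A set $M\subset Z$ is *monotone* if $q(z-z')\ge0$ for all $z,z'\in M$, and *maximal monotone* if it is not properly contained in another monotone set. The same terms apply to the relation whose graph is $M$.

Minty's linear change of coordinates has no counterpart unless $X$ is isomorphic to a Hilbert space. Indeed, any other $X$ has an uncomplemented closed subspace $Y$ [13]. The maximal monotone subspace $Y\times Y^\perp$ is then uncomplemented in $Z$, whereas the graph of a bounded linear mapping is always complemented.

Following Simons, we call $M$ *quasidense* if

$$\inf_{m\in M}\big[\,|m-a|^2+2q(m-a)\,\big]=0\quad\text{for every } a\in Z. \tag{4.2}$$

For maximal monotone sets this is equivalent to being of type (NI) [26]. It holds for every maximal monotone set when $X$ is reflexive [27], and for the graph of the subdifferential of every closed proper convex function on any Banach space [25].

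THEOREM 4.1. — *Let $M\subset Z$ be maximal monotone and quasidense, and let $\bar z\in M$.*

a) *For all $v\in Z$ one has $\delta_M(\bar z;-v)\le(1+\sqrt2)\,\delta_M(\bar z;v)$. In particular $T_M(\bar z)$ is a closed subspace.*

b) *A vector $v$ belongs to $T_M(\bar z)$ if and only if $\liminf q(w_\nu-v)\ge0$ for all $z_\nu\to\bar z$ in $M$, all $t_\nu\downarrow0$, and all bounded sequences $w_\nu\in t_\nu^{-1}[M-z_\nu]$.*

c) *$T_M(\bar z)$ is monotone. If it is maximal monotone, then $M$ is strictly smooth at $\bar z$.*

*Proof.* — For $a\in Z$ and $t>0$, use (4.2) to choose $m=m(a,t)\in M$ such that $u=m-a$ satisfies $|u|^2+2q(u)\le t^4$. If $q(u+e)\ge0$, then (4.1) gives $(|u|-|e|)^2\le2|e|^2+t^4$. Thus

$$q(u+e)\ge0\ \Longrightarrow\ |u|\le(1+\sqrt2)|e|+t^2. \tag{4.3}$$

This is the estimate mentioned in § 1; compare [27], [18].

a) Take $z\in M$ and $a=z-tv$. For $e=-tv$ we have $u+e=m-z$, so (4.3) applies and shows that $m\to\bar z$ as $z\to\bar z$ and $t\downarrow0$. Next take any $m'\in M$ and $e=m'-m-tv$. Now $u+e=m'-z$, so (4.3) applies again. Taking the infimum over $m'$, we obtain

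$$d_M(z-tv)\le|u|\le(1+\sqrt2)\,d_M(m+tv)+t^2.$$

Divide by $t$ and pass to the upper limit.

b) If $v\in T_M(\bar z)$, there are $v_\nu\in t_\nu^{-1}[M-z_\nu]$ with $v_\nu\to v$. Then $q(w_\nu-v_\nu)\ge0$, and the condition follows because $q$ is uniformly continuous on bounded sets.

Conversely, assume the condition. Given $z_\nu$ and $t_\nu$, put $m_\nu=m(z_\nu+t_\nu v,t_\nu)$ and $w_\nu=(m_\nu-z_\nu)/t_\nu$. This sequence is bounded, by (4.3) with $e=t_\nu v$. Also $|w_\nu-v|^2\le t_\nu^2-2q(w_\nu-v)$. Hence $w_\nu\to v$, and $v\in T_M(\bar z)$.

c) By b), $q(w-v)\ge0$ for all $v\in T_M(\bar z)$ and $w\in P_M(\bar z)$. As $T_M(\bar z)\subset P_M(\bar z)$, the Clarke cone is monotone. If it is maximal, it contains $P_M(\bar z)$. □

In a nonreflexive space, by contrast, any closed subset of $R^n$ can appear as a local factor of a maximal monotone graph. Write $X=R^n\times Y$, with $Y$ a closed subspace of codimension $n$. The points of $Z$ then have the form $(\xi,y;\xi^*,p)$ with $p\in Y^*$, and $q=\xi\cdot\xi^*+\langle y,p\rangle$.

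PROPOSITION 4.2. — *Let $X=R^n\times Y$ be nonreflexive, and let $C\subset R^n$ be closed with $0\in C$. There is a maximal monotone relation $D:X\rightrightarrows X^*$, with $\operatorname{dom}D=X$ and bounded range, whose graph coincides near the origin with*

$$\{(c,0;c,p)\mid c\in C,\ p\in Y^*\}. \tag{4.4}$$

*Proof.* — We may suppose that $C$ lies in the closed unit ball $B$ of $R^n$. Partition the positive integers into infinite sets $J_1,J_2,\dots$. Choose points $u_i\in B$, forming a dense set, such that $i\mapsto u_i$ is constant on each $J_k$. Put $\alpha_i=d_C(u_i)^2/2$.

The space $Y$ is nonreflexive. By a theorem of James [10], there are $a_i\in Y$ with $|a_i|\le1$ and a bounded sequence $g_j\in Y^*$ such that $\langle a_i,g_j\rangle$ is $1$ for $j\le i$ and $0$ for $j>i$. Let $f_k$ be a weak\* cluster point of the sequence $(g_j+2g_{j+1})_{j\in J_k}$. It vanishes at every $a_i$. For $j\in J_k$ set $h_j=g_j+2g_{j+1}-f_k$. The sequence $(h_j)$ is bounded, and

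$$\langle a_i,h_j\rangle=\begin{cases}3&\text{if } j<i,\\ 1&\text{if } j=i,\\ 0&\text{if } j>i,\end{cases}\qquad\quad \inf_{j\in J_k}|\langle y,h_j\rangle|=0\quad\text{for all } y\in Y \text{ and all } k. \tag{4.5}$$

Define

$$A=\{(c,0;c,p)\mid c\in C,\ |p|\le1\},\qquad s_i=(u_i,\alpha_ia_i;u_i,-h_i).$$

The set $A$ is monotone. For $(c,0;c,p)\in A$,

$$q(s_i-(c,0;c,p))=|u_i-c|^2-\alpha_i(1+\langle a_i,p\rangle)\ge d_C(u_i)^2-2\alpha_i=0.$$

For $i<j$,

$$q(s_i-s_j)=|u_i-u_j|^2-\alpha_i+2\alpha_j\ge0,$$

because $d_C(u_i)^2\le2d_C(u_j)^2+2|u_i-u_j|^2$. Thus $A\cup\{s_1,s_2,\dots\}$ is monotone. It lies in $X\times W$ for some closed ball $W=B(0,b)\subset X^*$. By Zorn's lemma, extend it to a set $M=\operatorname{gph}D$ that is maximal among the monotone subsets of $X\times W$.

Since $W$ is convex and weak\* compact, the Debrunner–Flor lemma [19, Lemma 1.7] provides for each $x\in X$ some $x^*\in W$ such that $M\cup\{(x,x^*)\}$ is monotone. Hence $\operatorname{dom}D=X$. No pair $(x,x^*)$ with $x^*\notin W$ can be adjoined to $M$: choosing $x'$ with $\langle x',x^*\rangle>b|x'|$ and then $y^*\in D(x+x')$, we get $\langle x',y^*-x^*\rangle<0$. So $M$ is maximal monotone in $Z$.

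It remains to show that the points of $M$ near the origin lie in $A$. Write such a point as $z=(u+e,y;u-e,p)$, with $u\in B$ and $|p|\le1/4$. Monotonicity against $(c,0;c,p')\in A$ gives

$$|u-c|^2-|e|^2+\langle y,p-p'\rangle\ge0.$$

Minimizing over $c$ and $p'$, we find

$$|e|^2+\tfrac34|y|\le d_C(u)^2. \tag{4.6}$$

Monotonicity against $s_i$ gives

$$0\le|u-u_i|^2+\langle y-\alpha_ia_i,\,p+h_i\rangle\le|u-u_i|^2+\tfrac14|y|+\langle y,h_i\rangle-\tfrac34\alpha_i.$$

By (4.5) there is a sequence of indices along which $u_i\to u$ and $\langle y,h_i\rangle\to0$. In the limit, using (4.6),

$$\tfrac38d_C(u)^2\le\tfrac14|y|\le\tfrac13d_C(u)^2.$$

Therefore $u\in C$. By (4.6) we have $e=0$ and $y=0$, so $z\in A$. □

THEOREM 4.3. — *For a real Banach space $X$ the following are equivalent.*

a) *$X$ is reflexive.*

b) *For every maximal monotone $D:X\rightrightarrows X^*$, all Clarke tangent cones to $\operatorname{gph}D$ are subspaces.*

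c) *The same holds for every maximal monotone $D$ with $\operatorname{dom}D=X$ and bounded range.*

*Proof.* — Theorem 4.1 shows that a) implies b), and b) obviously implies c). If $X$ is nonreflexive, apply Proposition 4.2 with $n=1$ and $C=[0,\infty)$. The set (4.4) is then a closed convex cone, so it is the Clarke tangent cone to $\operatorname{gph}D$ at the origin. It is not a subspace. □

## 5. SECOND DERIVATIVES

Theorem 4.1 carries [22, Corollary 4.6] over to every Banach space $X$. Let $f$ be a closed proper convex function on $X$, and let $M=\operatorname{gph}\partial f$. For $(x,y)\in M$ and $t>0$, the function

$$\Delta_{x,y,t}(h)=t^{-2}\big[f(x+th)-f(x)-t\langle h,y\rangle\big]$$

is closed, proper and convex, and $\operatorname{gph}\partial\Delta_{x,y,t}=t^{-1}[M-(x,y)]$.

For closed proper convex functions, write $g_\nu\to g$ if each $h\in X$ is the norm limit of points $h_\nu$ with $g_\nu(h_\nu)\to g(h)$, and the same holds for the conjugates on $X^*$. This is slice convergence, as characterized by Attouch and Beer [1]. It reduces to Mosco convergence in reflexive spaces and to epi-convergence in $R^n$.

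THEOREM 5.1. — *Let $(\bar x,\bar y)\in M$. Suppose there is a closed proper convex function $g$ such that $\Delta_{x_\nu,y_\nu,t_\nu}\to g$ whenever $(x_\nu,y_\nu)\to(\bar x,\bar y)$ in $M$ and $t_\nu\downarrow0$. Then $M$ is strictly smooth at $(\bar x,\bar y)$, with tangent space $\operatorname{gph}\partial g$. Moreover $\operatorname{dom}g$ is a subspace, not necessarily closed, on which $g$ is a nonnegative quadratic form.*

*Proof.* — Write $T=T_M(\bar x,\bar y)$ and $g_\nu=\Delta_{x_\nu,y_\nu,t_\nu}$. We begin as in [1]. For $(h,k)\in\operatorname{gph}\partial g$ there are $(h_\nu,k_\nu)\to(h,k)$ with

$$\varepsilon_\nu:=g_\nu(h_\nu)+g_\nu^*(k_\nu)-\langle h_\nu,k_\nu\rangle\to0.$$

By the Brøndsted–Rockafellar lemma [5], the distance from $(h_\nu,k_\nu)$ to $\operatorname{gph}\partial g_\nu$ is at most $\sqrt{2\varepsilon_\nu}$. Hence $\operatorname{gph}\partial g\subset T$. As $\partial g$ is maximal monotone [21], Theorem 4.1 shows that $\operatorname{gph}\partial g=T$, that this set is a subspace, and that $M$ is strictly smooth at $(\bar x,\bar y)$.

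The functions $g_\nu$ and $g_\nu^*$ are nonnegative, so $g$ and $g^*$ are too. From $(0,0)\in T$ we get $g(0)+g^*(0)=0$, hence $g(0)=0$. For $(h,k)\in T$, the convex function $s\mapsto g(sh)$ has the subgradient $s\langle h,k\rangle$ at every $s\in R$, so $g(h)=\frac12\langle h,k\rangle$. A closed proper convex function on a Banach space is the supremum of the affine minorants given by its subgradients [5]. Consequently

$$g(u)=\sup_{(h,k)\in T}\big[\langle u,k\rangle-\tfrac12q(h,k)\big].$$

On the vector space $T$, the quadratic form $q$ is nonnegative. The supremum is therefore half the squared norm of the linear functional $\lambda_u:(h,k)\mapsto\langle u,k\rangle$ with respect to the seminorm $q^{1/2}$, and it is $+\infty$ when $\lambda_u$ is unbounded. The bounded functionals form a Hilbert space, and $\lambda_u$ depends linearly on $u$. This proves the last assertion. □
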